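# Predictive bounds and exact rates for the distance between finitary and Bayesian posterior distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** After $n$ exchangeable observations, one may draw inferences about the empirical distribution of a population of size $N$, or about its limit. Bassetti bounded the Wasserstein distance between the two posterior laws by the mean error of an empirical measure, which cannot decay faster than $N^{-1/2}$. We prove, for an arbitrary prior on a Polish space, a bound in terms of the distance between the empirical and the predictive distributions. It recovers Bassetti's rates and can be as small as $1/N$. We also give a two-sided estimate with absolute constants, valid for every prior. For Pólya tree densities we find the exact order of the mean distance in both $n$ and $N$. With the customary parameters it is $(\sqrt n+(\log N)^{3/2})/N$.

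## 1. Introduction

Let $(\xi_i)_{i\ge1}$ be an exchangeable sequence. By de Finetti's theorem, its empirical distributions $\tilde e_N$ converge to a random probability $\tilde p$, given which the $\xi_i$ are independent with law $\tilde p$. Having observed $\xi(n)=(\xi_1,\dots,\xi_n)$, a statistician usually computes the posterior law $Q_n$ of $\tilde p$. In a population of size $N$, however, the observable object is $\tilde e_N$. Its conditional law given $\xi(n)$ is called the finitary posterior distribution.

Write $W_{n,N}$ for the Wasserstein distance between these two laws, relative to a metric $\lambda$ of diameter $K$ on probability measures, and put $M=N-n$. The main estimate of Bassetti [2, Lemma 4.1] is
$$W_{n,N}\le \int E_M(p)\,Q_n(dp)+\frac{nK}{N},\tag{1}$$
where $E_M(p)$ is the mean distance between $p$ and the empirical measure of $M$ independent draws from $p$. Unless $\tilde p$ is a point mass, the first term cannot be $o(N^{-1/2})$, by the central limit theorem. Yet the two laws can be much closer than the random measures $\tilde e_N$ and $\tilde p$ are.

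We measure this gain through the predictive distributions $\tilde a_m=P\{\xi_{m+1}\in\cdot\mid\xi(m)\}$. Put $T_m=m\lambda(\tilde e_m,\tilde a_m)$. For a Kantorovich metric $\lambda$ and any prior, Theorem 4.2 gives
$$W_{n,N}\le \frac MN\sum_{j\ge 2M}\frac{\mathbb E[T_{n+j}\mid\xi(n)]}{j(j+1)}+\frac{3n}{2N}\,\mathbb E[\lambda(\tilde e_n,\tilde p)\mid\xi(n)]+\frac MN\int D_M\,dQ_n.\tag{2}$$
The function $D_M$ does not depend on the prior. It is $O(1/M)$ on a finite set and $O(\sqrt{\log M}/M)$ on a compact interval.

Three further results describe the true size of the distance.

* For every nondegenerate prior, $\mathbb E W_{n,N}\ge c\sqrt{n+1}/N$ (Proposition 3.1).
* For every prior, $\sup_{N'\ge N}W_{0,N'}$ lies between $1/3$ and $2$ times a $K$-functional of the prior, up to the remainder $D$ (Theorem 4.6). For priors on densities on $[0,1]$ with finite mean square, the remainder is negligible (Corollary 4.10).
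* For a Pólya tree with nondecreasing parameters $\alpha_l$ such that $\sum_l1/\alpha_l<\infty$, the bound (2) has the exact order in mean (Theorem 4.12):
$$\mathbb E W_{n,N}\asymp\frac1N\Big(n+\sum_{l\ge0}\min(\alpha_l,N2^{-l})\Big)^{1/2},\qquad 0\le n<N.$$

We do not claim that (2) itself can be reversed for every prior.

Section 2 fixes the setting, and Section 3 derives the general lower bound from posterior laws of means. Section 4 proves the main results and applies them to finite spaces, to $\mathbb R$, to $\mathbb R^d$ and to some nonparametric priors.

We close this introduction with the earlier work nearest to ours. For $n=0$ and finitely many possible values, the rate $1/N$ is known under assumptions on the prior. See Goldstein and Reinert [7] and Janson [11] for Pólya urns, Mijoule, Peccati and Swan [16] and Dolera and Favaro [6] for binary sequences, and Berti, Pratelli and Rigo [4] for finite sets. Our general bounds need neither a finite space nor a regular prior. On a finite set they give a necessary and sufficient condition for the rate $1/N$. The distance between $\tilde e_m$ and $\tilde a_m$ was studied for its own sake in [3].

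Several tools are borrowed. The Bayesian bootstrap is due to Rubin [19]. The associated operators are, on a simplex, those of Goodman and Sharma [8], and Lemma 4.5 extends identities known on the interval from Parvanov and Popov [18]. Lemma 4.1 is a discrete analogue of the control of Wasserstein speed by Fisher information [17]. The use of $K$-functionals is classical in approximation theory; see [5]. Our coupling follows the dyadic scheme of Komlós, Major and Tusnády [12], and strong approximation of the Bayesian bootstrap goes back to Lo [15]. The test function of Proposition 4.9 is inspired by the multiscale constructions of Halász [9] and of Ajtai, Komlós and Tusnády [1].

## 2. Finitary posterior distributions

Let $(X,\mathsf d)$ be a complete separable metric space of finite diameter $K$, and let $\mathbb P$ be the set of its Borel probability measures. Write $\mu(h)=\int h\,d\mu$. For a signed measure $\mu$ of total mass zero, and for $p,q\in\mathbb P$, set
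$$\|\mu\|=\sup\{\mu(h):h\text{ is 1-Lipschitz}\},\qquad\lambda(p,q)=\|p-q\|.$$
This covers all the cases worked out in [2]. On a finite set with the discrete metric, $\lambda$ is the total variation distance. On $\mathbb R^d$ we take $\mathsf d(x,y)=\min(|x-y|,2)$, and then the bounded Lipschitz metric $\beta$ used there satisfies $\beta\le\lambda\le2\beta$.

Let $W_1$ be the Wasserstein distance of order one between laws on $(\mathbb P,\lambda)$. We use freely the duality $W_1(Q,Q')=\sup_f\int f\,d(Q-Q')$, where $f$ ranges over the 1-Lipschitz functions on $\mathbb P$.

Let $Q=Q_0$ be the law of $\tilde p$. For $0\le n<N$ put
$$W_{n,N}=W_1(\mathcal L_{\tilde e_N\mid\xi(n)},Q_n),\qquad R_n=n\,\mathbb E[\lambda(\tilde e_n,\tilde p)\mid\xi(n)],\qquad R_0=0.$$
Throughout, $M=N-n$, and $\tilde e_{n,j}$ is the empirical measure of $\xi_{n+1},\dots,\xi_{n+j}$. Recall that $\tilde a_m=\mathbb E[\tilde p\mid\xi(m)]$.

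Given $p\in\mathbb P$, let $z_1,z_2,\dots$ be independent with law $p$. Let $(w_1,\dots,w_m)$ be an independent vector, uniform on the probability simplex. Define the empirical measure and its Bayesian bootstrap by
$$\nu_m^{(p)}=\frac1m\sum_{i=1}^m\delta_{z_i},\qquad b_m^{(p)}=\sum_{i=1}^mw_i\delta_{z_i}.$$
The corresponding Markov kernels are $S_mf(p)=\mathbb Ef(\nu_m^{(p)})$ and $G_mf(p)=\mathbb Ef(b_m^{(p)})$. Coupling the draws from $p$ and $q$ optimally shows that both kernels map 1-Lipschitz functions to 1-Lipschitz functions.

If $h$ is bounded and $p(h)=0$, then
$$\mathbb E\,\nu_m^{(p)}(h)^2=\frac{p(h^2)}m,\qquad \mathbb E\,b_m^{(p)}(h)^2=\frac{2p(h^2)}{m+1}.\tag{3}$$
Applying this to a countable convergence-determining class shows that $b_m^{(p)}\to p$ in probability. Hence $G_mf\to f$ pointwise and boundedly for every bounded continuous $f$.

Finally, set $\omega_N(Q)=W_1(QS_N,Q)=W_{0,N}$. By duality,
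$$\mathbb EW_{n,N}\ge\omega_N(Q).\tag{4}$$
The following lemma transfers estimates of $\omega$ to posterior distributions.

**Lemma 2.1.** *Almost surely, $\big|W_{n,N}-\frac MN\omega_M(Q_n)\big|\le R_n/N$.*

*Proof.* The map $A(p)=\frac nN\tilde e_n+\frac MNp$ multiplies distances by $M/N$. Given $\xi(n)$, the measure $\tilde e_{n,M}$ has law $Q_nS_M$, and $\tilde e_N=A(\tilde e_{n,M})$. Therefore
$$W_1(\mathcal L_{\tilde e_N\mid\xi(n)},Q_n\circ A^{-1})=\tfrac MN\omega_M(Q_n).$$
Moreover $W_1(Q_n\circ A^{-1},Q_n)\le\int\lambda(Ap,p)\,Q_n(dp)=R_n/N$. $\diamondsuit$

## 3. A lower bound from posterior distributions of means

The laws of linear functionals already limit how small $W_{n,N}$ can be. Here $w_1$ denotes the Wasserstein distance on the line.

**Proposition 3.1.** *There is an absolute constant $c>0$ such that, for every prior, every 1-Lipschitz $h:X\to[0,1]$ and all $0\le n<N$,*
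$$\mathbb EW_{n,N}\ge\mathbb E\,w_1(\mathcal L_{\tilde e_N(h)\mid\xi(n)},\mathcal L_{\tilde p(h)\mid\xi(n)})\ge c\,\frac{\sqrt{n+1}}N\,\mathbb E\operatorname{Var}_{\tilde p}(h).$$

*Proof.* The first inequality holds because $p\mapsto p(h)$ is 1-Lipschitz. Put $\sigma^2=\operatorname{Var}_{\tilde p}(h)$. For $n=0$, the test function $y^2/2$ on $[0,1]$ gives the lower bound $\mathbb E\sigma^2/(2N)$.

For $n\ge1$ use the test function $y\mapsto t^{-1}\cos(t(y-\tilde e_n(h)))$, with $t=\varepsilon\sqrt n$ and $\varepsilon\le1/2$. Condition on $\tilde p$, and let $\psi$ be the logarithm of the characteristic function of $h(\xi_1)-\tilde p(h)$. This variable is centered and bounded by one, so $\psi'(u)=-\sigma^2u+O(\sigma^2u^2)$ for $|u|\le1/2$. All implied constants are absolute.

At the point $t$, the characteristic functions of $(\tilde e_n-\tilde p)(h)$ and $(\tilde e_n-\tilde e_N)(h)$ equal $e^A$ and $e^{A+B}$, where $A=n\psi(t/n)=O(\varepsilon^2)$ and
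$$B=n\Big[\psi\Big(\frac tn-\frac tN\Big)-\psi\Big(\frac tn\Big)\Big]+M\psi\Big(-\frac tN\Big)=\frac{\sigma^2t^2}{2N}\big(1+O(t/n)\big).$$
For a small absolute $\varepsilon$, it follows that $\operatorname{Re}\,e^A(e^B-1)\ge\sigma^2t^2/(4N)$. Divide by $t$ and take expectations. $\diamondsuit$

## 4. Bounds for posterior distributions of random probabilities

### 4.1. A predictive bound

We pass from $Q$ to $QS_N$ through $QG_{2N}$. The first step rests on an exact identity.

**Lemma 4.1.** *For every prior and every $m\ge1$,*
$$W_1(QG_m,Q)\le\sum_{j\ge m}\frac{\mathbb E\lambda(\tilde e_j,\tilde a_j)}{j+1}.$$

*Proof.* For bounded continuous $f$, put $f_j(x_1,\dots,x_j)=\mathbb Ef(\sum_{i\le j}w_i\delta_{x_i})$. Take a uniform vector with $j+1$ coordinates and add its last coordinate to the $i$th. The result is Dirichlet with parameters $(1,\dots,2,\dots,1)$, and has density $jw_i$ with respect to the uniform law. These $j$ densities average to one. Hence
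$$f_j(x_1,\dots,x_j)=\frac1j\sum_{i=1}^jf_{j+1}(x_1,\dots,x_j,x_i).\tag{5}$$
Since $\int G_jf\,dQ=\mathbb Ef_j(\xi(j))$, we obtain
$$\int(G_{j+1}f-G_jf)\,dQ=\mathbb E\int f_{j+1}(\xi(j),y)\,(\tilde a_j-\tilde e_j)(dy).$$
If $f$ is 1-Lipschitz, the integrand is $(j+1)^{-1}$-Lipschitz in $y$. Sum over $j\ge m$ and use $G_jf\to f$. $\diamondsuit$

By (3), the covariances of $b_{2N}^{(p)}$ and $\nu_N^{(p)}$ nearly agree. Define
$$D_N(p)=\max_{m\in\{2N,2N+1\}}W_1\big(\mathcal L_{\nu_N^{(p)}},\mathcal L_{b_m^{(p)}}\big).$$
This is a Lipschitz function of $p$. By duality,
$$W_1(QS_N,QG_m)\le\int D_N\,dQ,\qquad m\in\{2N,2N+1\}.\tag{6}$$

**Theorem 4.2.** *For every prior and all $0\le n<N$, almost surely,*
$$W_{n,N}\le\frac{R_n}N+\frac MN\Big\{\sum_{j\ge2M}\frac{\mathbb E[\lambda(\tilde e_{n,j},\tilde a_{n+j})\mid\xi(n)]}{j+1}+\int D_M\,dQ_n\Big\},\tag{7}$$
*and consequently (2) holds. The remainder satisfies the following bounds.*

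*(a) If $X$ has $k$ points and the discrete metric, then $MD_M(p)\le5(k-1)$.*

*(b) If $X$ is $\mathbb R$ or a closed interval, and $F_p$ is the distribution function of $p$, then, with an absolute constant $C$,*
$$MD_M(p)\le C\int_{\mathbb R}\sqrt{\log\big(1+MF_p(x)(1-F_p(x))\big)}\,dx.$$

*(c) For every $X$, $MD_M(p)\le8K\kappa_M(p)$, where $\kappa_M(p)$ is the expected number of distinct values among $M$ independent draws from $p$.*

*Proof of (7) and (2).* Given $\xi(n)$, the sequence $(\xi_{n+j})_{j\ge1}$ is exchangeable with prior $Q_n$, empirical measures $\tilde e_{n,j}$ and predictive distributions $\tilde a_{n+j}$. Lemma 4.1 and (6) bound $\omega_M(Q_n)$ by the expression in braces. Lemma 2.1 then gives (7).

Next,
$$j(\tilde e_{n,j}-\tilde a_{n+j})=(n+j)(\tilde e_{n+j}-\tilde a_{n+j})-n(\tilde e_n-\tilde a_{n+j}).$$
By Jensen's inequality, the norm of the last term has conditional mean at most $R_n$ given $\xi(n)$. Since $M\sum_{j\ge2M}1/(j(j+1))=1/2$, inequality (2) follows. Parts (a), (b) and (c) are proved in Sections 4.4, 4.5 and 4.6. $\diamondsuit$

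**Remark.** The rates in [2] for finite sets, $\mathbb R$ and $\mathbb R^d$ come from inserting in (1) a bound $E_j(p)\le A(p)j^{-\gamma}$, with $0<\gamma\le1/2$. Inequality (7) recovers all of them up to constants.

Indeed, by Jensen's inequality its series is at most $\gamma^{-1}M^{-\gamma}\int A\,dQ_n$. Writing $w_i=\int_0^1\mathbf 1\{w_i>s\}\,ds$ and conditioning on the weights, we also have
$$\mathbb E\lambda(b_m^{(p)},p)\le A(p)\int_0^1\big(m(1-s)^{m-1}\big)^{1-\gamma}ds\le2A(p)m^{-\gamma}.$$
Thus $D_M(p)\le3A(p)M^{-\gamma}$. Finally, $R_n\le nK$.

### 4.2. Coupling the empirical measure with the Bayesian bootstrap

We use the following result of Ledoux, Nourdin and Peccati [14, Proposition 3.1], after rescaling. Let $Y$ be centered with variance $\sigma^2$, and let its density $f$ be positive on a bounded interval and zero outside. Put $\tau(y)=f(y)^{-1}\int_y^\infty xf(x)\,dx$. Then $Y$ can be coupled with a standard normal variable $Z$ so that
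$$\mathbb E(Y-\sigma Z)^2\le\operatorname{Var}(\tau(Y))/\sigma^2.\tag{8}$$
Below, $\mathrm{Beta}(0,t)=\delta_0$ for $t\ge0$, and $\mathrm{Beta}(t,0)=\delta_1$ for $t>0$.

**Lemma 4.3.** *Let $t\ge0$ be an integer, $0<q<1$ and $v=q(1-q)$. Let $J\sim\mathrm{Bin}(t,q)$ and, given $J$, let $V\sim\mathrm{Beta}(J,t-J)$. There are standard normal variables $Z_1$ and $Z$ such that*
$$\|J-tq-\sqrt{tv}\,Z_1\|_2\le1.16,\qquad\|tV-tq-\sqrt{2tv}\,Z\|_2\le3.41.$$

*Proof.* We may assume $t\ge1$. Let $U$ be independent and uniform on $(-\frac12,\frac12)$, and put $Y=J-tq+U$. The identity $\sum_{i>j}(i-tq)P\{J=i\}=(t-j)qP\{J=j\}$ gives
$$\tau(Y)=tv+(J-tq)(\tfrac12-q-U)+\tfrac18-\tfrac12U^2.$$
Hence $\operatorname{Var}\tau(Y)\le tv/3+1/720\le\operatorname{Var}(Y)/3$. Apply (8), remove $U$, and replace $\sqrt{tv+1/12}$ by $\sqrt{tv}$. The total error is at most $1/\sqrt3+2/\sqrt{12}<1.16$.

Given $J\notin\{0,t\}$, the variable $tV-J$ has variance $\sigma_J^2=J(t-J)/(t+1)$. Its kernel $\tau$ equals $u(tV)$, where $u(y)=y(t-y)/t$ is 1-Lipschitz on $[0,t]$. By (8) there is a standard normal $Z_2$, independent of $(J,Z_1)$, with $\|tV-J-\sigma_JZ_2\|_2\le1$. (The error vanishes when $J\in\{0,t\}$.) Furthermore,
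$$\big|\sqrt{u(J)}-\sqrt{tv}\big|\le\frac{|J-tq|}{\sqrt{tv}},\qquad0\le\sqrt{u(J)}-\sigma_J\le\frac{\sqrt t}{2(t+1)}\le\frac14.$$
So $\|\sigma_J-\sqrt{tv}\|_2\le5/4$. Take $Z=(Z_1+Z_2)/\sqrt2$. $\diamondsuit$

Fix $p$ and a finite binary tree of Borel sets of positive $p$-measure. The root has $p$-measure one, and each internal node $B$ is the disjoint union of its children $B0$ and $B1$. Put
$$q_B=p(B0\mid B),\qquad H_B=p(\cdot\mid B0)-p(\cdot\mid B1),\qquad c_B(\mu)=\mu(B0)-q_B\mu(B).$$
Splitting one node at a time shows that, for every probability $\mu$ carried by the root,
$$\sum_{A\text{ leaf}}\mu(A)\,p(\cdot\mid A)=p+\sum_{B\text{ internal}}c_B(\mu)H_B.\tag{9}$$

**Lemma 4.4.** *For $m\in\{2N,2N+1\}$, the measures $\nu=\nu_N^{(p)}$ and $b=b_m^{(p)}$ can be coupled so that the variables $\eta_B=N(c_B(\nu)-c_B(b))$ are orthogonal in $L^2$ and satisfy $\|\eta_B\|_2\le5$. In particular,*
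$$D_N(p)\le\frac{5K}N\,\#\{\text{internal nodes}\}+2\sum_{A\text{ leaf}}p(A)\operatorname{diam}A.\tag{10}$$

*Proof.* Visit the internal nodes one at a time, parents before children. At a node $B$, three quantities have already been generated: $s=N\nu(B)$, the number $t$ of the $m$ sample points of $b$ lying in $B$, and $g=Nb(B)$. Put $q=q_B$ and $v=q(1-q)$.

The required transition for $\nu$ is $s_0=N\nu(B0)\sim\mathrm{Bin}(s,q)$. For $b$, by the aggregation and neutrality properties of the Dirichlet law, $B0$ receives $J$ points and $Nb(B0)=gV$, with $(J,V)$ as in Lemma 4.3. Conditionally on the past, realize both transitions with one standard normal $Z$. Use the first bound of that lemma for $s_0$ and the second for $V$. After the last node, complete $\nu$ and $b$ according to their conditional laws.

Put $r=g/t$, with $r=0$ if $t=0$. Then $\eta_B=(s_0-sq)-r(tV-tq)$. It has conditional mean zero given the past, which proves orthogonality. Since $\sqrt v\le1/2$,
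$$\|\eta_B\|_2\le1.16+3.41\|r\|_2+\tfrac12\|\sqrt s-r\sqrt{2t}\|_2.$$

Given $t$, we have $g/N\sim\mathrm{Beta}(t,m-t)$. Thus $\mathbb E[g\mid t]=Nt/m$ and $\operatorname{Var}(g\mid t)\le t/4$. It follows that $\mathbb Er^2\le1/2$ and $\mathbb E[t(r-N/m)^2]\le1/4$. With $\pi=p(B)$, write
$$\sqrt s-r\sqrt{2t}=(\sqrt s-\sqrt{N\pi})-\Big(r-\frac Nm\Big)\sqrt{2t}-\frac{\sqrt2N}m(\sqrt t-\sqrt{m\pi})+\sqrt{N\pi}\Big(1-\sqrt{\frac{2N}m}\Big).$$
Every binomial variable $Y$ satisfies $\|\sqrt Y-\sqrt{\mathbb EY}\|_2\le1$. The four terms therefore have norms at most $1$, $2^{-1/2}$, $2^{-1/2}$ and $1/3$. Altogether $\|\eta_B\|_2<5$.

For $\mu=\nu$ or $\mu=b$, the mean distance between $\mu$ and the left side of (9) is at most $\sum_Ap(A)\operatorname{diam}A$. Since $\|H_B\|\le K$, inequality (10) follows. $\diamondsuit$

### 4.3. A two-sided bound for an arbitrary prior

Call $f$ a *polynomial* if $f(p)=\int\phi\,dp^{\otimes r}$ for some $r\ge2$ and some bounded continuous symmetric $\phi$. For such $f$, define the Fleming–Viot operator by
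$$Lf(p)=\int\frac{d^2}{dt^2}\Big|_{t=0}f\big(p+t(\delta_x-p)\big)\,p(dx)=r(r-1)\big[\mathbb E\phi(z_1,z_1,z_3,\dots,z_r)-f(p)\big].$$

**Lemma 4.5.** *If $f$ is bounded and continuous, then $G_{m+1}f$ is a polynomial and*
$$LG_{m+1}f=m(m+1)(G_mf-G_{m+1}f).$$
*If $f$ is a polynomial, the right side also equals $G_{m+1}Lf$.*

*Proof.* The first assertion follows from (5), with $\phi=f_{m+1}$.

For the second, fix $x_1,\dots,x_{m+1}$ and let $F(w)=f(\sum_iw_i\delta_{x_i})$, a polynomial in $w$. At $\sum_iw_i\delta_{x_i}$, the function $Lf$ equals
$$\mathcal AF=\sum_iw_i\partial_i^2F-\sum_{i,j}w_iw_j\partial_i\partial_jF.$$
Let $\mathsf E$ denote the uniform average over the simplex, and $\mathsf E_i$ the uniform average over the face $w_i=0$. It suffices to prove
$$\mathsf E\mathcal AF=m\sum_i\mathsf E_iF-m(m+1)\mathsf EF,$$
and then to integrate in the $x_i$.

Take $F=\prod_iw_i^{s_i}$, of degree $r$ and with $c$ nonzero exponents. Put $A=\mathsf EF=m!\prod_is_i!/(m+r)!$. The left side is $A[(m+r)(r-c)-r(r-1)]$. The right side is $A[(m+1-c)(m+r)-m(m+1)]$. These are equal. $\diamondsuit$

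Define
$$I(Q)=\sup\Big\{\int Lf\,dQ: f\text{ is a 1-Lipschitz polynomial}\Big\},\qquad\mathcal K_N(Q)=\inf_{Q'}\Big\{W_1(Q,Q')+\frac{I(Q')}N\Big\},$$
where $Q'$ ranges over all priors. For orientation, if $X=\{0,1\}$ and $Q$ has density $\pi$, then $I(Q)$ is the essential variation of $x(1-x)\pi(x)$, extended by zero outside $(0,1)$. Put
$$\bar\omega_N(Q)=\sup_{j\ge N}\omega_j(Q),\qquad\bar D_N(Q)=\sup_{j\ge N}\int D_j\,dQ.$$

**Theorem 4.6.** *For every prior $Q$ and every $N\ge1$,*
$$\tfrac13\mathcal K_N(Q)-\bar D_N(Q)\le\bar\omega_N(Q)\le2\mathcal K_N(Q)+\bar D_N(Q).\tag{11}$$
*Moreover,*
$$\omega_N(Q)\le\frac{I(Q)}{2N}+\int D_N\,dQ,\qquad\liminf_{N\to\infty}N\omega_N(Q)\ge\frac{I(Q)}2.\tag{12}$$

*Proof.* If $f$ is 1-Lipschitz, then $\pm G_{j+1}f$ are 1-Lipschitz polynomials. Summing the identity of Lemma 4.5 over $j\ge2N$ gives $W_1(Q'G_{2N},Q')\le I(Q')/(2N)$. Since $G_{2N}$ does not increase $W_1$, inequality (6) yields
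$$\omega_N(Q)\le2W_1(Q,Q')+\frac{I(Q')}{2N}+\int D_N\,dQ.$$
This proves the upper bounds in (11) and (12).

Put $\Omega=\bar\omega_N(Q)+\bar D_N(Q)$. By (6), $W_1(QG_m,Q)\le\Omega$ for all $m\ge2N$. The prior
$$Q'=2N\sum_{j\ge2N}\frac{QG_{j+1}}{j(j+1)}$$
therefore satisfies $W_1(Q,Q')\le\Omega$. For a 1-Lipschitz polynomial $f$, the second part of Lemma 4.5 gives
$$\int Lf\,dQ'=2N\int(G_{2N}f-f)\,dQ\le2N\Omega.$$
Thus $\mathcal K_N(Q)\le3\Omega$, which is the lower bound in (11).

Finally, for a polynomial $f$ we have $S_Nf(p)=N^{-r}\sum_{i_1,\dots,i_r}\mathbb E\phi(z_{i_1},\dots,z_{i_r})$. Counting coincidences among the indices gives $S_Nf=f+Lf/(2N)+O(N^{-2})$, uniformly in $p$. Duality now gives the second part of (12). $\diamondsuit$

Since the prior is arbitrary, Theorem 4.6 applies to each $Q_n$. Lemma 2.1 then transfers it to finitary posterior distributions.

### 4.4. The finite case

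Let $X$ have $k$ points and the discrete metric.

*Proof of Theorem 4.2(a).* Apply (10) to a tree whose leaves are the points of positive mass. It has at most $k-1$ internal nodes. $\diamondsuit$

**Proposition 4.7.** *For every prior,*
$$\frac{I(Q)}2\le\liminf_NN\omega_N(Q)\le\sup_NN\omega_N(Q)\le\frac{I(Q)}2+5(k-1).$$
*In particular, $\omega_N(Q)=O(1/N)$ if and only if $I(Q)<\infty$. Moreover,*
$$\mathbb EW_{n,N}\le\frac1N\Big(\frac34\sqrt{(k-1)n}+\frac12\sup_m\mathbb ET_m+5(k-1)\Big).$$

*Proof.* Combine part (a) with (12) and with (2). In the latter use
$$\mathbb ER_n\le\frac{\sqrt n}2\,\mathbb E\sum_x\sqrt{\tilde p\{x\}(1-\tilde p\{x\})}\le\frac12\sqrt{(k-1)n}.\qquad\diamondsuit$$

The bound in [2] is $k/(4\sqrt{N-n})+n/N$. If $\sup_m\mathbb ET_m<\infty$ and $\tilde p$ is not almost surely a point mass, Propositions 3.1 and 4.7 show that the exact order of $\mathbb EW_{n,N}$ is $\sqrt{n+1}/N$. For a Dirichlet prior, $T_m$ is at most the sum of the parameters. Further sufficient conditions can be found in [3].

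### 4.5. The case $X=\mathbb R$

Let $\mathcal D_l$ be the partition of $[0,1]$ into dyadic intervals of length $2^{-l}$, closed on the left. Let $B_l(x)$ be the interval containing $x$.

*Proof of Theorem 4.2(b).* We write $N$ for $M$. First let $p$ be uniform on $[0,1]$, and apply Lemma 4.4 to the dyadic tree of depth $J$. Fix $t\in(0,1)$ and put $\bar t=\min(t,1-t)$. By (9),
$$N(\nu-b)([0,t])=\sum_{l<J}\eta_{B_l(t)}H_{B_l(t)}([0,t])+N(\nu-b)(h),$$
where $h$ is supported in $B_J(t)$, $|h|\le1$ and $p(h)=0$. By (3), the last term has $L^2$ norm at most $2\sqrt{N2^{-J}}$.

By (3) and Lemma 4.4, $\mathbb E\eta_B^2\le\min(25,N2^{-l})$ for $B\in\mathcal D_l$. Also $|H_{B_l(t)}([0,t])|\le\min(1,2^{l+1}\bar t)$. By orthogonality, the second moment of the sum is at most
$$\sum_{l\ge0}\min(25,N2^{-l})\min(1,4^{l+1}\bar t^{\,2})\le C\log(1+Nt(1-t)).$$
Indeed, the levels with $2^l\bar t\le1$ contribute $O(\min(1,N\bar t))$, and the others contribute $O(\log(1+N\bar t))$.

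For general $p$, push $\nu$ and $b$ forward by the quantile function of $p$. The images have the required laws, and their distance is at most $\int|(\nu-b)([0,F_p(x)])|\,dx$. We may assume that the integral in (b) is finite, which means that $\sqrt{F_p(1-F_p)}$ is integrable. By (3), $\mathbb E|N(\nu-b)([0,t])|\le2\sqrt{Nt(1-t)}$ for every $J$. We can therefore let $J\to\infty$ by the reverse Fatou lemma. $\diamondsuit$

On $X=[0,1]$ the remainder is thus $O(\sqrt{\log(1+N)}/N)$. We next show that, for priors on densities, the true distance is larger than this.

For $B\in\mathcal D_l$, let $r_B$ equal $1,-1,-1,1$ on the four successive quarters of $B$, and zero elsewhere. Put $\psi_B(x)=2^l\int_0^xr_B$. Then $\psi_B$ is supported in the closure of $B$, and
$$|\psi_B|\le\tfrac14,\qquad\int\psi_B=0,\qquad\int\psi_B^2=2^{-l}/48.$$
For a positive nondecreasing sequence $(\alpha_l)_{l\ge0}$, set
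$$\rho_N=\Big(\sum_{l\ge0}\min(\alpha_l,N2^{-l})\Big)^{1/2}.$$

**Proposition 4.9.** *Let $X=[0,1]$. Suppose that $\tilde p$ has a density $\tilde g$ with $\mathbb E\int\tilde g^2<\infty$, and that*
$$\sup_l\ \alpha_l2^l\sum_{B\in\mathcal D_l}\mathbb E\,\tilde p(\psi_B)^2<\infty.\tag{13}$$
*Then $\omega_N(Q)\ge c\rho_N/N$ for all $N\ge1$, where $c>0$ depends only on $Q$ and $(\alpha_l)$.*

*Proof.* Constants $c,C$ depend only on $Q$ and $(\alpha_l)$.

*Step 1: the test function.* Put $\theta_l=\min(\alpha_l,N2^{-l})$ and $v_l=2^l\theta_l/N\le1$. Let $\ell$ be the first level with $2^\ell\alpha_\ell\ge N$. Then
$$2^\ell\le CN,\qquad\rho_N^2\le2\sum_{l\le\ell}\theta_l,\qquad v_j\le2^{j-l+1}v_l\quad(j<l\le\ell).\tag{14}$$
Let $\Lambda$ consist of either the even or the odd levels in $\{0,\dots,\ell\}$, chosen so that $\sigma^2:=\sum_{l\in\Lambda}\theta_l\ge\rho_N^2/4$. From now on, sums over levels run over $\Lambda$.

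Fix $0<\varepsilon\le1/2$ and put $u_l=\varepsilon\sqrt{\theta_l}/\sigma$, so that $\sum_lu_l^2=\varepsilon^2$. With $r_l=\sum_{B\in\mathcal D_l}r_B$, define
$$U_l(p,x)=\varepsilon\sqrt{\theta_l}\,2^lp(\psi_{B_l(x)}),\qquad Z_l(p,x)=\sum_{j<l}u_jr_j(x)\sin U_j(p,x),$$
$$\Phi(p)=\frac1\sigma\sum_l2^{-l}\int_0^1(1-\cos U_l)\cos Z_l\,dx.$$
Levels in $\Lambda$ differ by at least two, so $U_l$ and $Z_l$ are constant on each interval of $\mathcal D_l$. Each $r_j$ has mean zero on the intervals of $\mathcal D_j$. The terms of $Z_l$ are therefore orthogonal in $L^2(dx)$, and
$$\int_0^1Z_l^2\,dx\le\varepsilon^2.\tag{15}$$

*Step 2: $\Phi$ is 2-Lipschitz.* Let $\Pi_j$ denote averaging over the intervals of $\mathcal D_j$. For a bounded function $G$ and a signed measure $\mu$, we have $\int G(x)U_j(\mu,x)\,dx=\mu(\chi)$, where $\chi$ is Lipschitz and $\chi'=\sigma u_j2^jr_j\Pi_jG$. Hence the derivative of $\Phi$ at $p$ in the direction $\mu$ is $\mu(\varphi)$, where
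$$\varphi'=\sum_lu_lr_l\sin U_l\cos Z_l-\sum_{j<l}2^{j-l}u_j^2\,r_j\,\Pi_j\big[(1-\cos U_l)\sin Z_l\,r_j\cos U_j\big].$$
The double sum is at most $2\varepsilon^2$ in absolute value.

In the first sum, $\delta_l=u_lr_l\sin U_l$ is the next increment of the partial sum $Z_l$. Moreover $|\sin(Z_l+\delta_l)-\sin Z_l-\delta_l\cos Z_l|\le u_l^2/2$. By telescoping, the first sum is at most $1+\varepsilon^2/2$ in absolute value. Thus $|\varphi'|\le2$. Integrating along the segment from $p$ to $q$ gives $|\Phi(p)-\Phi(q)|\le2\lambda(p,q)$.

*Step 3: moment estimates.* Write $\langle\cdot\rangle$ for the mean with respect to $P\otimes dx$, and put $V_l=U_l(\tilde e_N,\cdot)-U_l(\tilde p,\cdot)$. Then
$$\langle V_l^2\rangle=\varepsilon^2v_l\sum_{B\in\mathcal D_l}\mathbb E\operatorname{Var}_{\tilde p}(\psi_B).$$
The last sum is at most one. It is positive for every $l$, because $\tilde p$ is nonatomic and $\sum_B\psi_B$ has finite level sets. It tends to $1/48$ as $l\to\infty$, by (13) and the Riemann–Lebesgue lemma for the periodic functions $\sum_B\psi_B^2$. It is therefore bounded away from zero.

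Next,
$$\mathbb E[(\tilde e_N-\tilde p)(\psi_B)^4\mid\tilde p]\le\frac{3\tilde p(B)^2}{N^2}+\frac{\tilde p(B)}{N^3},\qquad\sum_{B\in\mathcal D_l}\tilde p(B)^2\le2^{-l}\int\tilde g^2.$$
Using $2^l\le CN$ and (13), we conclude that
$$c\varepsilon^2v_l\le\langle V_l^2\rangle\le\varepsilon^2v_l,\qquad\langle V_l^4\rangle\le C\varepsilon^4v_l^2,\qquad\langle U_l(\tilde p,\cdot)^2\rangle\le C\varepsilon^2.\tag{16}$$

*Step 4: the difference of the means.* Evaluate $U_l$ and $Z_l$ at $p_t=\tilde p+t(\tilde e_N-\tilde p)$, $0\le t\le1$, and denote derivatives in $t$ by dots. We have
$$|\dot Z_l|\le\varepsilon\sum_{j<l}|V_j|,\qquad|\ddot Z_l|\le\varepsilon\sum_{j<l}V_j^2.$$
By (14) and (16), uniformly in $t$,
$$\langle\dot Z_l^2\rangle\le C\varepsilon^4v_l,\qquad\langle|\ddot Z_l|\rangle\le C\varepsilon^3v_l,\qquad\langle U_l^2\rangle\le C\varepsilon^2.$$
Since $\cos a\cos b\ge1-|a|-|b|$,
$$\frac{d^2}{dt^2}\big[(1-\cos U_l)\cos Z_l\big]\ge V_l^2(1-|U_l|-|Z_l|)-2|V_l\dot Z_l|-2\dot Z_l^2-2|\ddot Z_l|.$$
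By (15), (16) and the Cauchy–Schwarz inequality, the mean of the right side is at least $(c\varepsilon^2-C\varepsilon^3)v_l$. Fix $\varepsilon$ so small that this is at least $c'v_l$, with $c'>0$.

The derivative of $\mathbb E\Phi(p_t)$ vanishes at $t=0$, because $\mathbb E[\tilde e_N\mid\tilde p]=\tilde p$. Taylor's formula now gives
$$2\omega_N(Q)\ge\mathbb E\Phi(\tilde e_N)-\mathbb E\Phi(\tilde p)\ge\frac{c'}{2\sigma}\sum_l2^{-l}v_l=\frac{c'\sigma}{2N}\ge\frac{c'\rho_N}{4N}.\qquad\diamondsuit$$

**Corollary 4.10.** *Let $X=[0,1]$, and let $\tilde p$ have a density $\tilde g$ with $\mathbb E\int\tilde g^2<\infty$. Then $N\omega_N(Q)/\sqrt{\log N}\to\infty$, and*
$$\frac13\le\liminf_N\frac{\bar\omega_N(Q)}{\mathcal K_N(Q)}\le\limsup_N\frac{\bar\omega_N(Q)}{\mathcal K_N(Q)}\le2.$$

*Proof.* Take $1/\alpha_l=\max\{2^{-l},\mathbb E\int(\tilde g-\Pi_l\tilde g)^2\}$. Since $\int\psi_B=0$, the Cauchy–Schwarz inequality gives (13). As $\alpha_l\uparrow\infty$, we have $\rho_N^2/\log N\to\infty$, which proves the first claim. Theorem 4.2(b) then gives $\bar D_N(Q)=o(\omega_N(Q))$, and (11) gives the rest. $\diamondsuit$

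### 4.6. The case $X=\mathbb R^d$

The arguments of this subsection do not involve the dimension, and hold for every $X$ as in Section 2.

*Proof of Theorem 4.2(c).* Suppose that $p$ has $h$ atoms of mass at least $1/M$, and let $A$ be their complement. Split these atoms off one at a time. Then (10) gives $MD_M(p)\le5K(h+Mp(A))$. Since $1-(1-x)^M\ge(1-e^{-1})\min(1,Mx)$ on $[0,1]$, we have $\kappa_M(p)\ge(1-e^{-1})(h+Mp(A))$. Finally, $5/(1-e^{-1})<8$. $\diamondsuit$

**Proposition 4.11.** *Suppose that, almost surely,*
$$\tilde a_m\{\xi_i\}\le\tilde e_m\{\xi_i\}\qquad(1\le i\le m,\ m\ge1),\tag{17}$$
*and that $\mathbb E\kappa_m(\tilde p)\le Am^\sigma$ for all $m$, where $0\le\sigma<1$. Then*
$$\mathbb EW_{n,N}\le\frac{3\,\mathbb ER_n}{2N}+\frac{10KA}{1-\sigma}N^{\sigma-1}.$$

*Proof.* Under (17), the total variation distance between $\tilde e_m$ and $\tilde a_m$ is the conditional probability that $\xi_{m+1}$ is a new value. The unconditional probability of this event is nonincreasing in $m$, and hence is at most $\mathbb E\kappa_m(\tilde p)/m$. So $\mathbb ET_m\le KAm^\sigma$. Insert this and part (c) in (2), and use
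$$M\sum_{j\ge2M}\frac{(n+j)^\sigma}{j(j+1)}\le\frac{N^\sigma}2+\frac{M^\sigma}{1-\sigma}.\qquad\diamondsuit$$

For fixed $n$ and $\sigma<1/2$, this bound is $o(N^{-1/2})$ in every dimension.

### 4.7. Examples

**Example 1 (Normalized random measures with independent increments).** Let $\tilde p=\tilde\mu/\tilde\mu(X)$, where $0<\tilde\mu(X)<\infty$ almost surely and $\tilde\mu$ has Lévy intensity $\alpha(dx)\,\zeta(x,v)v^{-1}dv$. Assume that $\alpha$ is nonatomic and that $\zeta(x,\cdot)$ is nonincreasing. This includes generalized gamma intensities, even with parameters depending on $x$. We check that (17) holds.

Put $\tau_r(u,x)=\int_0^\infty v^{r-1}e^{-uv}\zeta(x,v)\,dv$. By [10], the law of the distinct values $x_j$ of $\xi(m)$, jointly with a given partition into blocks of sizes $n_j$, has density
$$\frac1{\Gamma(m)}\int_0^\infty u^{m-1}\,\mathbb E[e^{-u\tilde\mu(X)}]\prod_j\tau_{n_j}(u,x_j)\,du$$
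with respect to $\prod_j\alpha(dx_j)$. By monotonicity of $\zeta$,
$$r\tau_r-u\tau_{r+1}=\int_0^\infty(r-uv)v^{r-1}e^{-uv}\,[\zeta(x,v)-\zeta(x,r/u)]\,dv\ge0.$$
Taking the ratio of the densities for $m+1$ and $m$ observations gives $\tilde a_m\{x_j\}\le n_j/m$. For these priors, then, Proposition 4.11 needs only a bound on the expected number of distinct values.

**Example 2 (Pólya trees).** Let $X=[0,1]$. Suppose that the variables $Y_B=\tilde p(B0\mid B)$ are independent, with $Y_B\sim\mathrm{Beta}(\alpha_l,\alpha_l)$ for $B\in\mathcal D_l$. Put $m_B=m\tilde e_m(B)$. Given $\xi(m)$, the $Y_B$ are again independent, with laws $\mathrm{Beta}(\alpha_l+m_{B0},\alpha_l+m_{B1})$; see [13].

**Theorem 4.12.** *Let $(\alpha_l)$ be positive and nondecreasing, with $\sum_l1/\alpha_l<\infty$. There are constants $c,C>0$, depending only on $(\alpha_l)$, such that*
$$c\,\frac{\sqrt n+\rho_N}N\le\mathbb EW_{n,N}\le C\,\frac{\sqrt n+\rho_N}N\qquad(0\le n<N).$$

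*Proof. Upper bound.* We first show that $\mathbb ET_m\le\rho_m$. Let $x$ be the left endpoint of an interval of $\mathcal D_J$, and write $B_l=B_l(x)$ and $Y_l=Y_{B_l}$. Apply (9) with $p=\tilde p$ and $\mu=\tilde e_m$. This gives
$$m(\tilde e_m-\tilde p)([0,x))=\sum_{l<J}(m_{B_l0}-Y_lm_{B_l})h_l,$$
where $h_l=H_{B_l}([0,x))\in[0,1]$ depends only on the $Y_j$ with $j>l$.

Given $\xi(m)$, the variables $Y_l$ and $h_l$ are independent. Moreover, $m_{B_l0}-Y_lm_{B_l}$ and $\alpha_l(2Y_l-1)$ have the same conditional mean. Hence $m(\tilde e_m-\tilde a_m)([0,x))=\mathbb E[U+U'\mid\xi(m)]$, where
$$U=\sum_{l<J:\ \alpha_l\le m2^{-l}}\alpha_l(2Y_l-1)h_l,\qquad U'=\sum_{l<J:\ \alpha_l>m2^{-l}}(m_{B_l0}-Y_lm_{B_l})h_l.$$

The terms of $U$ are orthogonal, because under the prior $2Y_l-1$ is centered and independent of the deeper levels. Their second moments are at most $\alpha_l^2/(2\alpha_l+1)\le\alpha_l/2$. The terms of $U'$ are martingale differences given $\tilde p$, with second moments at most $m2^{-l}/4$. It follows that $\|U\|_2+\|U'\|_2\le\rho_m$. Thus
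$$\mathbb E\big|m(\tilde e_m-\tilde a_m)([0,x))\big|\le\rho_m$$
for dyadic $x$, and for all $x$ by left continuity. Integration in $x$ gives $\mathbb ET_m\le\rho_m$.

The function $m\mapsto\rho_m^2$ is concave, nondecreasing and at most $2m$. So $\rho_{n+j}\le\sqrt{2n}+\rho_M\sqrt{j/M}$ for $j\ge M$, and the first term of (2) has mean $O((\sqrt n+\rho_N)/N)$. For the second term, $\mathbb ER_n\le\sqrt n/2$. By Theorem 4.2(b), the third is $O(\sqrt{\log(1+N)}/N)$. This is $O(\rho_N/N)$, since $\rho_N^2\ge\min(\alpha_0,1)(1+\lfloor\log_2N\rfloor)$.

*Lower bound.* The histograms $2^l\tilde p(B_l(x))$ form a martingale with second moments $\prod_{j<l}(1+(2\alpha_j+1)^{-1})\le C$. Hence $\tilde p$ has a density $\tilde g$ with $\mathbb E\int\tilde g^2<\infty$, and $\mathbb E\tilde p(B)^2\le C4^{-l}$ for $B\in\mathcal D_l$.

Now apply (9) with Lebesgue measure as $p$ and with $\mu=\tilde p$, and let the depth tend to infinity. For $B\in\mathcal D_l$ we get
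$$\tilde p(\psi_B)=\sum_{j\ge l}\ \sum_{A\in\mathcal D_j,\ A\subset B}\tilde p(A)(Y_A-\tfrac12)H_A(\psi_B).$$
The terms are orthogonal, and $|H_A(\psi_B)|\le2^{l-j}$. Therefore
$$\mathbb E\,\tilde p(\psi_B)^2\le C\sum_{j\ge l}2^{j-l}\,\frac{4^{-j}}{\alpha_j}\,4^{l-j}\le C'\,\frac{4^{-l}}{\alpha_l},$$
which gives (13). Proposition 4.9 and (4) yield $\mathbb EW_{n,N}\ge c\rho_N/N$. Proposition 3.1, with $h(x)=x$, yields $\mathbb EW_{n,N}\ge c\sqrt n/N$. $\diamondsuit$

In particular, for $N\ge2$ and $0\le n<N$,
$$\mathbb EW_{n,N}\asymp\begin{cases}\dfrac{\sqrt n+(\log N)^{3/2}}N&\text{if }\alpha_l=(l+1)^2,\\[3mm]\dfrac{\sqrt n}N+N^{-(\gamma+1)/(2\gamma+1)}&\text{if }\alpha_l=4^{\gamma l},\ \gamma>0.\end{cases}$$
For all these priors, the mean of the right side of (1) has order $(N-n)^{-1/2}+n/N$.
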